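# Minimum Weight Directed 3-Cycle Covers with Triangle Inequality: A 4/3-Approximation and the Exact Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 3-cycle cover partitions the nodes of a directed graph into directed cycles of length at least three. We study Min-3-DCC, the problem of finding a lightest 3-cycle cover in a complete directed graph whose nonnegative edge weights obey the triangle inequality. In 2002, Bläser and Manthey observed that this problem has a factor two approximation and asked whether that factor can be beaten.

We answer their question with a deterministic polynomial time $\frac43$-approximation algorithm. The guarantee holds against the standard linear relaxation, the assignment problem with 2-cycle constraints. It is optimal for this relaxation, whose integrality gap we show to be exactly $\frac43$.

Under the same assumptions on the weights, we obtain a factor of $p+\frac43q$ for covers by cycles of length at least $k$, for all nonnegative integers $p,q$ with $2^p3^q\ge k$.

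## 1 Introduction

Many algorithms for the asymmetric traveling salesman problem (TSP) start from a *cycle cover*, a family of disjoint directed cycles that together visit all nodes. A lightest cycle cover is easy to compute, but it may consist of many short cycles and then says little about a tour. This leads to *$k$-cycle covers*, in which cycles with fewer than $k$ nodes are forbidden.

By Min-$k$-DCC we mean the following problem. The input is a complete loopless directed graph on $n\ge k$ nodes with nonnegative rational weights such that $w(u,v)\le w(u,y)+w(y,v)$ for all distinct nodes $u,y,v$. The task is to find a $k$-cycle cover of minimum weight. For $k=2$ this is an assignment problem. The first hard case, and our main subject, is $k=3$.

### 1.1 Previous Results

Bläser and Manthey [1] gave a $(\frac35-\epsilon)$-approximation for 3-cycle covers of *maximum* weight and closed with two open problems. The first concerns Min-3-DCC. Two rounds of the repeated assignment method of Frieze, Galbiati, and Maffioli [6] give a factor of two, and they asked for a better one. To our knowledge, none has been found since. (Their second problem, on undirected 4-cycle covers, is solved in the recent preprint [15].)

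If all weights are one or two, then Min-$k$-DCC has a $\frac43$-approximation, and even this case is APX-hard for $k\ge3$ [2]. Without the triangle inequality, no finite factor is possible unless $\mathsf P=\mathsf{NP}$. Manthey [12] studied minimum weight cycle covers with arbitrary sets of permitted lengths.

The closest work uses the assignment polytope with one additional constraint for each 2-cycle. Lewenstein and Sviridenko [11] applied this relaxation to the maximum asymmetric TSP. Kaplan, Lewenstein, Shafrir, and Sviridenko [9] rounded it to two cycle covers that share no 2-cycle and whose average weight is as good as the fractional optimum. For maximum weight 3-cycle covers, this approach led to the factors $\frac23$ [9] and $\frac34$ [3]. For Min-3-DCC, the union of the two covers again gives the factor two.

The asymmetric TSP has a constant factor approximation by Svensson, Tarnawski, and Végh [14]. Recent bounds are about $12.26$ for tours (Hajiaghayi and Yun [7]) and about $14.83$ for the version with several depots (Christalla and Traub [5]). These results do not help to get below two for Min-3-DCC.

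### 1.2 Our Results

We prove that Min-3-DCC can be approximated within $\frac43$ in deterministic polynomial time (Theorem 1). The weight of our cover is at most $\frac43$ times the value of the relaxation above. We also give an instance that attains this ratio, so the integrality gap is exactly $\frac43$ (Theorem 3). The lower bound concerns the relaxation and is not a hardness result.

Iterating the algorithm gives a factor of $p+\frac43q$ for Min-$k$-DCC whenever $2^p3^q\ge k$ (Theorem 2). This is below the factor $\lceil\log_2k\rceil$ of repeated assignment for every $k\ge3$ except $k=4$. It is of interest for small $k$ and gives no new bound for the asymmetric TSP.

Our algorithm finds three solutions whose total weight is at most four times the fractional optimum. The union of the two covers of [9] is not a sufficient starting point for this. It may contain three edges between two nodes. A single edge then enters this pair, and every solution inside the union has to use that edge.

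We therefore round the doubled fractional solution in a way that keeps all 2-cycle constraints. In exchange, some nodes lose one of their two visits. The rounding saves exactly the weight needed to reconnect these nodes later. It follows the general scheme of iterative rounding and relaxation (see Jain [8] and Lau, Ravi, and Singh [10]).

## 2 An Approximation Algorithm for Min-3-DCC

We first fix some notation. The input graph is $G=(V,E)$. The reverse of an edge $e=(u,v)$ is $\bar e=(v,u)$. For $z\in\mathbb R^E$, let $w(z)=\sum_e w(e)z_e$. The sets of edges leaving and entering $S\subseteq V$ are $\delta^+(S)$ and $\delta^-(S)$.

A *multigraph* is a nonnegative integer vector indexed by $E$, regarded as a graph on all of $V$. It is *Eulerian* if indegree and outdegree agree at every node, and their common value is then the *degree* of the node. Components are defined by ignoring directions. An Eulerian multigraph is *admissible* if each of its components has at least three nodes.

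If all components of an Eulerian multigraph have at least $k\ge2$ nodes, we can follow an Euler tour of each component and skip repeated nodes. This *shortcutting* gives a $k$-cycle cover, and by the triangle inequality the weight does not increase. So it suffices to find a light admissible multigraph.

Let $P_k$ be the set of all $x\in\mathbb R^E_{\ge0}$ with

$$x(\delta^+(v))=x(\delta^-(v))=1\quad(v\in V),\qquad x(\delta^+(S))\ge1\quad(0<|S|<k).$$

Every $k$-cycle cover lies in $P_k$. Hence $\mathrm{lp}_k=\min\{w(x)\mid x\in P_k\}$ is at most the weight $\mathrm{opt}_k$ of a lightest $k$-cycle cover. For $k=3$, the cut constraints amount to

$$x_e+x_{\bar e}\le1\qquad(e\in E).$$

Our algorithm has two parts, which are connected by the following notion. A *skeleton* is a pair $(H,N)$ of an Eulerian multigraph $H$ and a set $N\subseteq E$ such that

- **(S1)** every node has degree one or two in $H$,
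- **(S2)** $H_e+H_{\bar e}\le2$ for all $e\in E$,
- **(S3)** $H_e=1$ and $H_{\bar e}=0$ for all $e\in N$, and
- **(S4)** every node of degree one is connected to a node of degree two by edges of $N$, ignoring directions.

Its cost is

$$\mathrm{cost}(H,N)=w(H)+\tfrac12\sum_{e\in N}\bigl(w(e)+w(\bar e)\bigr).$$

Algorithm 1 turns a point $x\in P_3$ into a skeleton of cost at most $2w(x)$. Algorithm 2 turns a skeleton into three admissible multigraphs whose total weight is at most twice its cost. Neither part uses the triangle inequality.

### 2.1 Algorithm 1

Fix $x\in P_3$, and call an edge $e$ *large* if $x_e>\frac12$. This notion always refers to the original point $x$. At most one large edge enters each node, and at most one leaves it. The reverse of a large edge is not large.

The algorithm maintains a set $A$ of large edges that contains no cycle. The components of $(V,A)$ are thus directed paths, possibly single nodes. We call them *blocks*. The edges of $A$ and their reverses are *inner* edges. All other edges are *outer* edges, including those between nonconsecutive nodes of one block.

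For $z\in\mathbb R^E$, let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the sums of $z$ over the outer edges entering and leaving $v$. For a block $B=(v_1,\dots,v_m)$, let $\mathrm{in}(B)$ and $\mathrm{out}(B)$ be the sums of these values over the nodes of $B$, and put

$$f_i=\sum_{j\le i}\bigl(\mathrm{in}(v_j)-\mathrm{out}(v_j)\bigr)\qquad(1\le i<m).$$

The polytope $Q(A)$ consists of all $z\in\mathbb R^E$ that satisfy the following constraints.

- **(Q1)** $1\le z_e\le2$ for every large outer edge, and $0\le z_e\le1$ for every other outer edge.
- **(Q2)** For every block $B=(v_1,\dots,v_m)$,
$$\mathrm{in}(B)=\mathrm{out}(B)=2,\qquad \mathrm{in}(v_1)\ge1,\qquad \mathrm{out}(v_m)\ge1.$$
- **(Q3)** For every block and each of its edges $e=(v_i,v_{i+1})$,
$$z_e=1+\tfrac12f_i,\qquad z_{\bar e}=1-\tfrac12f_i.$$
- **(Q4)** $z_e+z_{\bar e}\le2$ for every large edge $e$ whose ends lie in different blocks.

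Given (Q2), the constraints (Q3) have an equivalent form:

- **(Q3′)** $z$ satisfies flow conservation at every node, and $z_e+z_{\bar e}=2$ for all $e\in A$.

Indeed, flow conservation at the nodes of a block says precisely that $z_e-z_{\bar e}=f_i$ for each of its edges $e=(v_i,v_{i+1})$.

> **Input:** a point $x\in P_3$ and nonnegative weights $w$
> **Output:** a skeleton $(H,N)$
>
> 1. Set $A=\emptyset$.
> 2. Compute a vertex $z$ of $Q(A)$ that minimizes $w(z)$.
> 3. If $z$ satisfies (Q4) with equality for some edge $e$, add one such edge to $A$ and return to step 2.
> 4. Output $H=\lfloor z\rfloor$, taken coordinatewise, and $N=\{e\in A\mid z_e=\frac32\}$.

**Fig. 1.** Algorithm 1

We have $2x\in Q(\emptyset)$. The first lemma shows that step 3 keeps the current point feasible.

**Lemma 1.** *Let $z\in Q(A)$ satisfy (Q4) with equality for the edge $e$. Then $z\in Q(A\cup\{e\})$.*

*Proof.* Let $e=(u,v)$. Since $e$ is large, $u$ is the last node of its block $B$, and $v$ is the first node of its block $B'\ne B$. Adding $e$ concatenates these two blocks. Only $e$ and $\bar e$ change from outer to inner edges.

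No new constraint of type (Q1) or (Q4) appears, and (Q3′) holds for $A\cup\{e\}$. It remains to check (Q2) for the new block. Both its in-value and its out-value equal $2+2-z_e-z_{\bar e}=2$.

The first node of the new block is the first node of $B$. Its in-value changes only if this node is $u$. In that case $B$ consists of $u$ alone, so the in-value drops from $2$ to $2-z_{\bar e}=z_e\ge1$. Likewise, the out-value of the last node changes only if $B'$ consists of $v$ alone, and it then becomes $2-z_{\bar e}\ge1$. □

**Lemma 2.** *In step 4, $z_e$ is an integer for every outer edge $e$.*

*Proof.* No constraint (Q4) is tight, so $z$ is a vertex of the polytope defined by (Q1)–(Q3). The equations (Q3) merely express the inner coordinates as affine functions of the outer ones. Therefore, the outer part of $z$ is a vertex of the polytope defined by (Q1) and (Q2).

Consider the sets of outer edges whose head lies in a given block, together with the sets of outer edges whose head is the first node of a given block. They form a laminar family, that is, any two of them are nested or disjoint. The sets belonging to the out-constraints of (Q2) form a second laminar family.

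The incidence matrix of the union of two laminar families is totally unimodular [13, Theorem 41.11]. All right-hand sides and all bounds in (Q1) are integers. Hence every vertex of this polytope is integral. □

**Lemma 3.** *Algorithm 1 runs in polynomial time and computes a skeleton of cost at most $2w(x)$.*

*Proof.* Each addition to $A$ reduces the number of blocks, so step 2 is executed at most $n$ times. Each time it solves a linear program of polynomial size. By Lemma 1, all these programs are feasible and their optimal values do not increase. The final point thus has $w(z)\le2w(x)$.

Consider a final block $(v_1,\dots,v_m)$. By Lemma 2 and (Q2), exactly two outer edges of $H$, counted with multiplicity, have their heads in the block. One of the heads is $v_1$. Call the other one $v_a$. Similarly, exactly two outer edges have their tails in the block, at $v_m$ and at some $v_b$. The indices $1,a,b,m$ need not be distinct.

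For $e=(v_i,v_{i+1})$, we obtain the following values.

| position of $e$ | $f_i$ | $(z_e,z_{\bar e})$ | $(H_e,H_{\bar e})$ |
|---|---|---|---|
| $a\le i<b$ | $2$ | $(2,0)$ | $(2,0)$ |
| $b\le i<a$ | $0$ | $(1,1)$ | $(1,1)$ |
| otherwise | $1$ | $(\frac32,\frac12)$ | $(1,0)$ |

So the inner edges of $H$ in this block are the sum of two paths. The first runs from $v_1$ to $v_m$. The second runs forward or backward along the block from $v_a$ to $v_b$, and it has no edge if $a=b$. The outer edges enter at the first nodes of these paths and leave at their last nodes.

It follows that $H$ is Eulerian. The nodes from $v_{\min(a,b)}$ to $v_{\max(a,b)}$ have degree two, and the other nodes of the block have degree one. This proves (S1). The edges of $N$ are those in the last row of the table. They form the paths from $v_1$ to $v_{\min(a,b)}$ and from $v_{\max(a,b)}$ to $v_m$. This proves (S3) and (S4).

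For inner edges, (S2) can be read from the table. Let $e$ be an outer edge. If both ends of $e$ lie in one block $B$, then $e$ and $\bar e$ are both counted in $\mathrm{in}(B)=2$. If the ends lie in different blocks, then (S2) follows from (Q4) when $e$ or $\bar e$ is large, and from (Q1) otherwise.

Finally, $z-H$ equals $\frac12$ on the edges of $N$ and their reverses, and it is zero elsewhere. Thus $\mathrm{cost}(H,N)=w(z)\le2w(x)$. □

### 2.2 Algorithm 2

Let $(H,N)$ be a skeleton. A *link* is a pair $\{u,v\}$ such that $H$ contains both $(u,v)$ and $(v,u)$. By (S2), it contains each of them exactly once. By (S3), no edge of $N$ belongs to a link.

A node of degree one has only two incident edges, and by (S4) one of them is in $N$. Hence every node on a link has degree two. No node lies on more than two links, so the links form node-disjoint undirected paths and cycles.

A cycle of links has at least three nodes and uses all edges of $H$ at these nodes. It is therefore a whole component of $H$, consisting of a directed cycle and its reverse. We give the directed cycle to two of our three multigraphs and its reverse to the third. On this component, all three are admissible and their sum is at most $2H$. This is all that we need, so from now on we assume that the links form paths only.

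> **Input:** a skeleton $(H,N)$ whose links form paths
> **Output:** admissible multigraphs $F_1,F_2,F_3$
>
> 1. Number the links of each maximal path consecutively by $1,\dots,\ell$. If $3\nmid\ell$, mark the links $1,4,7,\dots$ If $3\mid\ell$, mark the links $2,5,8,\dots$ Let $M$ consist of both edges of every marked link.
> 2. Set $F_3=H-M$.
> 3. In a copy of $F_3$, identify the two nodes of every marked link and add a loop at every node of degree one. Split the resulting 2-regular graph into two 1-regular graphs. Discard the loops and undo the identifications. This gives $F_3=C_1+C_2$.
> 4. Start with $F_1=C_1$ and $F_2=C_2$. For each marked link and each $i\in\{1,2\}$, do the following. If $C_i$ enters and leaves the link at the same node, add both edges of the link to $F_i$. Otherwise, add the edge from the entry node to the exit node.
> 5. For each $e\in N$, add $e$ and $\bar e$ to the multigraph $F_i$, $i\in\{1,2\}$, for which $C_i$ does not contain $e$.

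**Fig. 2.** Algorithm 2

The marking has two properties.

- **(M1)** Every link has a node that lies on a marked link.
- **(M2)** Consecutive marked links of a path are separated by exactly two unmarked links. In particular, the marked links are node-disjoint.

Each node of a marked link has degree one in $F_3$, and $F_3$ has no edge between the two nodes. The node obtained by identifying them has degree two, so the graph in step 3 is indeed 2-regular. The split exists because a 2-regular bipartite multigraph, here the one between tails and heads, is the union of two perfect matchings.

Consequently, each $C_i$ enters and leaves every marked link exactly once. It also enters and leaves every other node of degree two exactly once. At a node of degree one in $H$, it contains both incident edges or neither. Each edge of $N$ occurs exactly once in $F_3$, and hence in exactly one $C_i$. Thus steps 4 and 5 are well defined.

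**Lemma 4.** *The multigraph $F_3$ is admissible.*

*Proof.* It is Eulerian, since it arises from $H$ by deleting 2-cycles.

Suppose that $v$ lies on no link or is an end of a maximal path of links. Then $H$ has edges $(u,v)$ and $(v,u')$ that belong to no link. For an end of a path, this holds because $v$ has degree two and lies on only one link. These edges remain in $F_3$, and $u\ne u'$ since they do not form a link. So the component of $v$ has at least three nodes.

Deleting the marked links cuts each path of links into pieces, each of which is connected in $F_3$. A piece that contains an end of the path is covered by the previous paragraph. Every other piece has three nodes by (M2). □

**Lemma 5.** *The multigraphs $F_1$ and $F_2$ are admissible.*

*Proof.* Let $i\in\{1,2\}$. In $C_i$, indegree and outdegree can differ only on marked links, and step 4 repairs this. Step 5 adds 2-cycles. Hence $F_i$ is Eulerian.

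In $F_i$, the two nodes of every marked link are adjacent, and so are the two ends of every edge of $N$. We distinguish three kinds of nodes $v$, where degrees refer to $H$.

If $v$ lies on a marked link, then its component contains both nodes of the link. It also contains a third node, from which $C_i$ enters the link.

If $v$ has degree two and lies on no marked link, then $C_i$ contains edges $(u,v)$ and $(v,u')$. If $u\ne u'$, we have three nodes. If $u=u'$, then $\{u,v\}$ is a link. By (M1), $u$ lies on a marked link, and the first case applies to $u$.

If $v$ has degree one, then by (S4) it is connected in $F_i$ to a node of degree two. One of the first two cases applies to that node. □

**Lemma 6.** *We have $w(F_1)+w(F_2)+w(F_3)\le2\cdot\mathrm{cost}(H,N)$.*

*Proof.* We have $C_1+C_2=H-M$. Step 4 adds each edge of $M$ at most once to each of $F_1$ and $F_2$. Since the weights are nonnegative,

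$$w(F_1)+w(F_2)\le w(H)+w(M)+\sum_{e\in N}\bigl(w(e)+w(\bar e)\bigr).$$

Adding $w(F_3)=w(H)-w(M)$ proves the claim. □

### 2.3 Combining the Algorithms

We compute an optimal point $x\in P_3$ and apply Algorithms 1 and 2 in turn. By Lemmas 3–6, we obtain three admissible multigraphs with

$$w(F_1)+w(F_2)+w(F_3)\le2\cdot\mathrm{cost}(H,N)\le4\cdot\mathrm{lp}_3.$$

Shortcutting the lightest of them gives our main result.

**Theorem 1.** *There is a deterministic polynomial time algorithm that, for nonnegative weights obeying the triangle inequality, computes a 3-cycle cover of weight at most $\frac43\cdot\mathrm{lp}_3$. In particular,* Min-3-DCC *can be approximated within a factor of $\frac43$.* □

The algorithm solves at most $n+1$ linear programs, each with $O(n^2)$ variables and constraints.

### 2.4 Longer Cycles

In the scheme of Frieze et al. [6], each round covers one representative of every component by cycles, and this doubles the size of the smallest component. With Theorem 1, a round can triple it.

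Some care is needed because we compare with an optimal $k$-cycle cover and not with a tour. A cycle of that cover may contain only one or two representatives. Put $\rho_2=1$ and $\rho_3=\frac43$.

**Lemma 7.** *Let $t\in\{2,3\}$, and let $F$ be an Eulerian multigraph in an instance of* Min-$k$-DCC*. In polynomial time, we can find an Eulerian multigraph $F'$ with $w(F')\le\rho_t\cdot\mathrm{opt}_k$ such that every component of $F+F'$ has at least $k$ nodes or contains at least $t$ components of $F$.*

*Proof.* Let $R$ contain one representative node from each component of $F$. Call a walk *rich* if it meets at least $t$ components of $F$, or if the components it meets have at least $k$ nodes in total.

For $u,v\in R$, possibly equal, let $W_{uv}$ be a lightest rich walk from $u$ to $v$. A walk without edges is allowed. A rich walk exists since $n\ge k$. Any rich walk stays rich if we keep at most $t-1$ suitable interior nodes and skip the others. By the triangle inequality, $W_{uv}$ can therefore be found by enumeration.

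We build an auxiliary graph $D$, starting from the complete directed graph on $R$ with weights $w$. For each pair $(u,v)\in R\times R$, we add a new directed triangle of weight zero and call one of its nodes $d_{uv}$. We also add an edge $(u,d_{uv})$ of weight $w(W_{uv})$ and an edge $(d_{uv},v)$ of weight zero. The graph $D$ is strongly connected.

We claim that $D$ has a spanning Eulerian subgraph of weight at most $\mathrm{opt}_k$ whose components all have at least $t$ nodes. Take all new triangles, and consider each cycle $C$ of an optimal $k$-cycle cover that meets $R$.

- If $C$ contains at least $t$ representatives, skip its other nodes and take the resulting cycle.
- If $C$ contains exactly one representative $u$, then $C$ is a rich walk from $u$ to $u$. Take the cycle $(u,d_{uu},u)$.
- Otherwise $t=3$, and two representatives cut $C$ into two walks. If $C$ meets a third component of $F$, then one of these walks is rich. If it does not, both walks meet the two components that contain all of $C$, and both are rich. Let a rich one lead from $u$ to $v$, and take the cycle $(u,d_{uv},v,u)$.

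In each case we spend at most $w(C)$. This proves the claim.

The shortest path distances of $D$ obey the triangle inequality. By the claim and shortcutting, they admit a $t$-cycle cover of weight at most $\mathrm{opt}_k$. We compute one of weight at most $\rho_t\cdot\mathrm{opt}_k$, using an assignment algorithm for $t=2$ and Theorem 1 for $t=3$. Replacing its edges by shortest paths gives an Eulerian multigraph in $D$ whose components have at least $t$ nodes.

This multigraph uses $(u,d_{uv})$ and $(d_{uv},v)$ equally often, since these are the only edges entering and leaving the triangle. We replace each such pair of edges by $W_{uv}$ and delete the triangles. The result is $F'$.

Representatives that were connected in $D$ remain connected. The component of a representative in $D$ contained either $t$ representatives or some node $d_{uv}$. Hence every component of $F+F'$ contains $t$ representatives or a rich walk. □

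If all components of $F$ have at least $s$ nodes, then all components of $F+F'$ have at least $\min\{k,ts\}$ nodes. We start with the empty multigraph, apply Lemma 7 $p$ times with $t=2$ and $q$ times with $t=3$, and shortcut. We may stop as soon as all components have at least $k$ nodes.

**Theorem 2.** *Let $k\ge3$, and let $p,q$ be nonnegative integers with $2^p3^q\ge k$. Then* Min-$k$-DCC*, with nonnegative weights obeying the triangle inequality, can be approximated within a factor of $p+\frac43q$. The running time is polynomial even if $k$ is part of the input.* □

For example, the factor is $\frac73$ for $k\le6$ and $\frac83$ for $k\le9$.

## 3 The Integrality Gap is 4/3

The *integrality gap* of $P_k$ is the supremum of $\mathrm{opt}_k/\mathrm{lp}_k$ over all instances of Min-$k$-DCC with $\mathrm{lp}_k>0$. We prove a lower bound for every $k\ge3$.

The instance consists of $3k+1$ nodes on the real line, and the weight of an edge is the distance between its ends. For $0\le i\le k$, there is a node $u_i$ at position $i$. In addition, there is a set $L$ of $k$ nodes at position $0$ and a set $L'$ of $k$ nodes at position $k$.

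**Lemma 8.** *This instance has $\mathrm{lp}_k\le k$ and $\mathrm{opt}_k\ge2k-2$.*

*Proof.* Let $Z$ be the sum of the 2-cycles on $\{u_{i-1},u_i\}$ for $1\le i\le k$ and of four directed cycles with the node sets

$$L,\qquad L\cup\{u_0\},\qquad L',\qquad L'\cup\{u_k\}.$$

Every node has degree two in $Z$, and $w(Z)=2k$. We show that at least two edges of $Z$ leave every set $S$ with $0<|S|<k$.

If $S$ meets $L$, then both cycles through $L$ leave $S$, since $S$ cannot contain all of $L$. The same holds for $L'$. Otherwise, let $u_i$ and $u_j$ be the nodes of $S$ with the smallest and the largest index. One edge leads from $u_i$ to $u_{i-1}$, or to $L$ if $i=0$. Another one leads from $u_j$ to $u_{j+1}$, or to $L'$ if $j=k$. Thus $\frac12Z\in P_k$ and $\mathrm{lp}_k\le k$.

Now consider a $k$-cycle cover. The weight of an edge is the number of intervals $[i-1,i]$ that it crosses. Each interval is crossed equally often in both directions. Suppose that two intervals $[i-1,i]$ and $[j-1,j]$ with $1\le i<j\le k$ are not crossed at all. Then the nodes $u_i,\dots,u_{j-1}$ carry a cycle of length at most $k-1$, a contradiction. So at least $k-1$ intervals are crossed at least twice. □

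The integrality gap of $P_k$ is therefore at least $2-\frac2k$. For $k=3$, Theorem 1 gives the matching upper bound.

**Theorem 3.** *For nonnegative weights obeying the triangle inequality, the integrality gap of $P_3$ is exactly $\frac43$.* □

## 4 Open Problems

The integrality gap of $P_k$ is now known to equal $2-\frac2k$ for $k=2$ and $k=3$. Does this hold for all $k$? Since $P_n$ is the subtour polytope, a positive answer would bound the integrality gap of the asymmetric TSP by two and match the lower bound of Charikar, Goemans, and Karloff [4]. The next case is $k=4$. Here the lower bound is $\frac32$, while Theorem 2 still gives the approximation factor two.

It also remains open whether Min-3-DCC can be approximated within a factor below $\frac43$. By Theorem 3, this requires a lower bound stronger than $\mathrm{lp}_3$. The point constructed in Section 3 violates a blossom inequality of the undirected 2-factor polytope, so these inequalities are a natural first addition.
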